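\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\<{\langle}
\def\>{\rangle}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\O{\mathcal{O}}
\def\R{\mathbb{R}}
\def\sp{{\rm span}}
\def\dist{{\rm dist}}
\def\dd{{\rm diag}}

\title{A sharp complexity bound for the Riemannian dimension-reduced\\ second order method with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much memory is worth in the Riemannian dimension-reduced second order method (RDRSOM) of Tang, Toh, Xiao and Ye, which minimizes a cubic model over the span of the gradient and the last $r$ steps. For every $r\ge2$ and the best constant regularization parameter, the worst-case iteration complexity is $\Theta(\epsilon^{-2}\log^{-3/2}r)$ for small $\epsilon$. This comes from a threshold of order $1/(\epsilon\log^3r)$ for the parameter. Above it, RDRSOM has the complexity of the full cubic-regularized Newton method, on any compact manifold and with any retraction. Below it, RDRSOM is no faster than gradient descent, even for a convex function on $\R^{r+2}$, where the search space is a hyperplane. The sharp lower bound uses a prescribed initial memory. When the memory is initially empty, we prove the lower bound $\Omega(\epsilon^{-2}\log^{-2}r)$.
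\end{abstract}

\section{Introduction}
\subsection{Dimension-reduced second order methods}
We study the problem
\begin{equation}\label{prob}
\min\{f(x):\ x\in\M\},
\end{equation}
where $\M$ is a Riemannian submanifold of a Euclidean space $\E$, and we look for a point whose Riemannian gradient has norm less than $\epsilon$. The cubic-regularized Newton method finds one in $\O(\epsilon^{-3/2})$ iterations \cite{ABBC,CGT11,NP}, but each iteration minimizes a model over the whole tangent space. A cheaper choice is to search only along the gradient and a few previous steps. This idea goes back to the supermemory gradient method of Cragg and Levy \cite{CL}, and it also underlies sequential subspace optimization \cite{NZ}. Zhang et al.\ \cite{DRSOM} combined it with a second order model.

Tang et al.\ \cite{TTXY} extended the latter method to manifolds under the name RDRSOM. With $g_k:={\rm grad}f(x_k)$, they proposed the search space
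\begin{equation}\label{space}
\V_k^r:=\sp\big(g_k,\ {\rm Proj}_{x_k}(x_k-x_{k-1}),\ \ldots,\ {\rm Proj}_{x_k}(x_k-x_{k-r})\big).
\end{equation}
We call $r$ the memory. They proved the complexity $\O(\epsilon^{-3/2})$ under the condition that, for each step $d_k$, the component of ${\rm Hess}f(x_k)[d_k]$ orthogonal to the search space is $\O(\|d_k\|^2)$ \cite[Theorem 2.4]{TTXY}. They suggested enlarging the space to meet this condition. Without the condition, they proved a bound $\O(\epsilon^{-2})$ that does not depend on $r$ \cite[Theorem 2.5]{TTXY}.

\subsection{The role of memory}\label{subsec-mem}
These two bounds leave open what a longer memory buys. On a convex quadratic, $r$ conjugate gradient steps do the work of about $r^2$ gradient steps, so one may expect a gain that is polynomial in $r$. One may also hope that tuning the regularization parameter $\gamma$ improves the exponent of $\epsilon$. Indeed, accelerated methods need only $\O(\epsilon^{-7/4})$ gradients when the gradient and the Hessian are Lipschitz \cite{LL}, and Zhou \cite{Zhou} recently proved a matching lower bound.

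In this work, we show that neither happens for $r\ge2$ and constant $\gamma$, and we find the true gain. Consider all functions on Euclidean spaces, and all starting points, such that
\begin{equation}\label{class}
\|\nabla^2f\|\le L,\qquad \nabla^2f\text{ is $M$-Lipschitz},\qquad f(x_0)-\inf f\le\Delta,
\end{equation}
where $L,M,\Delta>0$. Let $T_r(\epsilon,\gamma)$ be the largest number of iterations of RDRSOM over this class and over all initial memories $x_{-1},\ldots,x_{-r}$. We prove that for small $\epsilon$ and all $\gamma\ge M$,
\[
T_r(\epsilon,\gamma)\asymp
\begin{cases}
L\Delta\,\epsilon^{-2}&\text{if }\ \gamma\le cL^2/(\epsilon\log^3r),\\
\sqrt\gamma\,\Delta\,\epsilon^{-3/2}&\text{if }\ \gamma\ge CL^2/(\epsilon\log^3r),
\end{cases}
\qquad
\inf_{\gamma\ge M}T_r(\epsilon,\gamma)\asymp\frac{L\Delta}{\epsilon^2\log^{3/2}r}.
\]
All the constants are absolute. The upper bound also holds on compact manifolds. It shows that the subspace condition of \cite{TTXY} can be dropped at the price of an additive term $L^2/(\gamma\log^3r)$ in the gradient norm. The lower bound shows that this term is necessary.

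We also treat the usual initialization $x_{-1}=\cdots=x_{-r}=x_0$. There we prove the first case with $\log^4r$ in place of $\log^3r$. In particular, for fixed $\gamma$, the $\O(\epsilon^{-2})$ bound of \cite{TTXY} is sharp for every $r\ge2$, with a constant that does not decrease with $r$.

Several earlier works are close to ours. Akaike \cite{Akaike} described the limiting zigzag of steepest descent. Crowder and Wolfe \cite{CW} and Powell \cite{Powell} showed that the conjugate gradient method can converge only linearly on a quadratic when its first direction is wrong. Our trajectories are counterparts of these self-similar examples for arbitrary memory and with cubic regularization. Very recently, Kuruzov et al.\ \cite{KDG} showed that exact subspace minimization over a finite window can converge at a non-accelerated linear rate on smooth strongly convex functions. Our question concerns gradient norms under a fixed Lipschitz constant of the Hessian, where the function is almost quadratic across the window. Cartis et al.\ \cite{CGT10} proved that $\O(\epsilon^{-2})$ is essentially sharp for steepest descent by prescribing the iterates and interpolating a function through them. We borrow this idea in Subsection~\ref{subsec-cold}. Their examples have dimension at most two, so \eqref{space} can fill the whole space there. Finally, our logarithm has the same origin as the logarithmic norm of triangular truncation \cite{KP}. To our knowledge, the dependence of the nonconvex complexity on $r$ has not been determined before.

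\subsection{Organization}
Section~\ref{sec-up} recalls the algorithm and proves the upper bound. Section~\ref{sec-low} constructs slow trajectories and proves the lower bounds. Section~\ref{sec-ex} gives a small example that can be checked by hand.

\subsection{Notations}
We assume $r\ge2$ throughout. The letters $c,C$ denote positive absolute constants, and $K_r$ denotes a positive quantity bounded by a polynomial in $r$. They may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The constant in $\O_r(\cdot)$ may depend on $r$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For a sequence $y=(y_k)_{k\in\mathbb Z}$ of vectors, we set
\[
\|y\|_p:=\Big(\sum_k\|y_k\|^p\Big)^{1/p},\qquad D_m(y):=\Big(\sum_k\|y_{k+m}-y_k\|^3\Big)^{1/3}.
\]

\section{Convergence of RDRSOM with memory}\label{sec-up}
\subsection{Preliminaries of RDRSOM}
Let ${\rm Proj}_x$ be the orthogonal projection onto the tangent space ${\rm T}_x\M$, and let ${\rm Retr}$ be a retraction. When $\M=\E$, we take ${\rm Retr}_x(d)=x+d$. We regard $H_k:={\rm Hess}f(x_k)\circ{\rm Proj}_{x_k}$ as a symmetric operator on $\E$. Algorithm~\ref{alg} is the method of \cite{TTXY} with the space \eqref{space}, exact Hessian-vector products and a constant regularization parameter.

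\begin{algorithm}[ht]
\caption{RDRSOM with memory $r$}\label{alg}
\begin{algorithmic}
\STATE{{\bf Input:} $x_0,x_{-1},\ldots,x_{-r}\in\M$, $\epsilon>0$, $\gamma>0$. Set $k\gets0$.}
\WHILE{$\|g_k\|\ge\epsilon$}
\STATE{$d_k\gets$ a global minimizer of $\<g_k,d\>+\frac12\<d,H_kd\>+\frac\gamma6\|d\|^3$ over $d\in\V_k^r$}
\STATE{$x_{k+1}\gets{\rm Retr}_{x_k}(d_k)$, \ $k\gets k+1$}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Define
\[
s_k:=\|d_k\|,\qquad \sigma_k:=\gamma s_k/2,\qquad v_k:=\sigma_kd_k,\qquad u_{k+1}:=g_k+H_kd_k+v_k.
\]
The optimality conditions of the subproblem \cite[Theorem 3.1]{CGT11} are
\begin{equation}\label{opt}
u_{k+1}\perp\V_k^r,\qquad \<y,(H_k+\sigma_kI)y\>\ge0\quad\forall\,y\in\V_k^r.
\end{equation}
Since $g_k,v_k\in\V_k^r$, the vector $u_{k+1}$ is the component of $H_kd_k$ orthogonal to $\V_k^r$. This is the vector that is assumed to be small in \cite{TTXY}. We will bound it on average, using only the following smoothness conditions.

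\begin{assumption}\label{ass}
There are $L>0$ and $\mu\ge0$ such that, along the iterations, $\|H_k\|\le L$ and
\begin{align}
&f(x_{k+1})-f(x_k)-\<g_k,d_k\>-\tfrac12\<d_k,H_kd_k\>\le\mu s_k^3,\label{A1}\\
&\|g_{k+1}-g_k-H_kd_k\|\le\mu s_k^2,\qquad \|H_{k+1}-H_k\|\le\mu s_k,\label{A2}\\
&(L+\sigma_k)\,\dist(d_j,\V_k^r)\le\mu(s_j+\cdots+s_{k-1})^2\quad\text{for }0\le j<k\le j+r.\label{A3}
\end{align}
\end{assumption}

\begin{lemma}\label{lem-ass}
Assumption~\ref{ass} holds in the following two cases.
\begin{itemize}
\item[(i)] $\M=\E$ and $f$ satisfies \eqref{class}. Here $\mu=M$.
\item[(ii)] $\M$ is compact, $f$ is smooth, ${\rm Retr}$ is smooth on the tangent bundle and $\gamma\ge1$. Here $L$ is any positive bound on $\|{\rm Hess}f\|$, and $\mu=\O(\sqrt\gamma)$ with a constant depending only on $\M,f,{\rm Retr}$ and $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Case (i) follows from Taylor's theorem and $d_j\in\V_k^r$. In case (ii), \eqref{opt} gives $\sigma_ks_k\le\|g_k\|+Ls_k$ and $\|g_k\|\le(L+\sigma_k)s_k$. The first inequality implies $\sigma_k\le L+\sqrt{\gamma\|g_k\|}$. Hence $L+\sigma_k=\O(\sqrt\gamma)$ and $s_k=\O(1)$. By Taylor's theorem on a compact subset of the tangent bundle, the three left-hand sides in \eqref{A1} and \eqref{A2} are $\O(\|g_k\|s_k^2+s_k^3)$, $\O(\|g_k\|s_k+s_k^2)$ and $\O(s_k)$. The terms with $\|g_k\|$ come from the acceleration of the retraction and from the second fundamental form, and $\|g_k\|=\O(\sqrt\gamma s_k)$. Finally, ${\rm Proj}_{x_k}(x_{j+1}-x_j)$ lies in $\V_k^r$ and differs from $d_j$ by $\O(s_j^2+s_j\|x_k-x_j\|)$. This gives \eqref{A3}.
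\end{proof}

\subsection{Convergence analysis}
The idea is that $u_k$ is orthogonal to the previous $r$ steps, while the symmetry of the Hessian forces it to be negatively correlated with each of the next $r$ steps. The boundedness of the Hilbert transform limits such a one-sided correlation.

We suppose that Assumption~\ref{ass} holds in this subsection. Put
\[
h_k:=\<d_k,H_kd_k\>,\qquad t_k:=(L+\sigma_k+\sigma_{k-1})^{-1}.
\]
In the first lemma, $\approx$ and $\lessapprox$ denote equality and inequality up to an error $K_r\mu\max_{k-r-1\le j\le k}s_j^3$.

\begin{lemma}\label{lem-local}
For $k\ge r+1$ and $1\le m\le r$,
\begin{align}
&\<d_{k-m},u_k\>\approx0,\qquad h_k\approx\<d_k,v_{k-1}-v_k-u_k\>,\label{L1}\\
&\<d_k,\,u_{k-m+1}-u_{k-m}+v_{k-m-1}-v_{k-m}\>\approx\<d_{k-m},v_{k-1}-v_k\>,\label{L2}\\
&3t_k\|u_k\|^2\lessapprox h_k+h_{k-1}+\tfrac{2\gamma}3(s_k^3-s_{k-1}^3).\label{L3}
\end{align}
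\end{lemma}

\begin{proof}
Let $e_j:=g_{j+1}-g_j-H_jd_j$, so that $\|e_j\|\le\mu s_j^2$. Then
\begin{equation}\label{rec}
g_j=u_j-v_{j-1}+e_{j-1},\qquad H_jd_j=u_{j+1}-u_j+v_{j-1}-v_j-e_{j-1}.
\end{equation}
From $\|u_{j+1}\|\le Ls_j$, \eqref{opt} and \eqref{A3}, we get $\<d_{k-m},u_k\>\approx0$ and $\<d_{k-m},u_{k+1}\>\approx0$. Also $\<d_k,u_{k+1}\>=0$, so \eqref{rec} gives \eqref{L1}. By \eqref{A2} and symmetry, $\<d_k,H_{k-m}d_{k-m}\>\approx\<d_{k-m},H_kd_k\>$. Substituting \eqref{rec} on both sides gives \eqref{L2}.

For \eqref{L3}, let $G:=H_k+\sigma_kI$ and $y:=d_k-d_{k-1}+t_ku_k$. Because $g_k\in\V_k^r$, \eqref{rec} and \eqref{A3} imply
\begin{equation}\label{distu}
t_k(L+\sigma_k)\,\dist(u_k,\V_k^r)\le2\mu s_{k-1}^2 .
\end{equation}
Thus $\|G\|\,\dist(y,\V_k^r)\le3\mu s_{k-1}^2$, while $\|y\|\le s_k+2s_{k-1}$. Applying \eqref{opt} to the projection of $y$ onto $\V_k^r$, we obtain $0\lessapprox\<y,Gy\>$.

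We now expand this form, using $Gd_k=u_{k+1}-g_k$. By \eqref{distu}, $t_k\<u_k,u_{k+1}\>\approx0$. Moreover, $u_k\perp d_{k-1}$ and $\<u_k,H_{k-1}d_{k-1}\>=\|u_k\|^2$. Therefore
\[
t_k\<u_k,Gd_k\>\approx-t_k\|u_k\|^2,\qquad t_k\<u_k,Gd_{k-1}\>\approx t_k\|u_k\|^2,\qquad \<d_{k-1},Gd_k\>\approx\sigma_{k-1}s_{k-1}^2.
\]
Since $t_k^2\<u_k,Gu_k\>\le t_k\|u_k\|^2$, we get
\[
0\lessapprox h_k+h_{k-1}+\tfrac\gamma2\big(s_k^3+s_ks_{k-1}^2-2s_{k-1}^3\big)-3t_k\|u_k\|^2.
\]
The inequality $3s_ks_{k-1}^2\le s_k^3+2s_{k-1}^3$ completes the proof.
\end{proof}

Next we sum these relations. If the algorithm performs $N$ iterations, define
\[
\bar s:=\Big(\frac1N\sum_{k=0}^{N-1}s_k^3\Big)^{1/3},\qquad \Lambda:=L+\gamma\bar s.
\]

\begin{lemma}\label{lem-sum}
If $N\ge K_r$, there is an interval $\mathcal I\subset\{1,\ldots,N-1\}$ with $|\mathcal I|\ge N/3$ and the following property. Let $\tilde d,\tilde u$ agree with $d,u$ on $\mathcal I$ and vanish elsewhere. Then for $1\le m\le r$,
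\begin{equation}\label{key}
\sum_{k\in\mathcal I}t_k\|u_k\|^2+\frac\gamma{12}D_m(\tilde d)^3\le\sum_k\<\tilde u_k,\tilde d_{k-m}-\tilde d_{k+m}\>+K_r\Lambda\bar s^2\Big(1+\frac{N\mu}\gamma\Big).
\end{equation}
\end{lemma}

\begin{proof}
At most $N/(12(4r+9))$ indices satisfy $s_j^3>12(4r+9)\bar s^3$. Hence we can choose $a\le N/3$ and $b\ge2N/3$ such that every $j$ within distance $2r+4$ of $a$ or $b$ lies in $[0,N-1]$ and satisfies $s_j\le K_r\bar s$. Let $\mathcal I:=\{a,\ldots,b\}$, define $\tilde v$ in the same way as $\tilde d$, and put
\[
A_m:=-\sum_k\<\tilde d_{k+m},\tilde u_k\>,\qquad B_m:=\sum_k\<\tilde d_{k+m},\tilde v_k\>,\qquad h:=\sum_{k\in\mathcal I}h_k.
\]
We sum the relations of Lemma~\ref{lem-local} over $k\in\mathcal I$. Their errors add up to at most $K_r\mu N\bar s^3\le K_r\Lambda\bar s^2N\mu/\gamma$. Truncating and shifting the sums changes $\O(r)$ terms near $a$ and $b$, each of size at most $K_r\Lambda\bar s^2$. Thus the following relations hold up to an error of the form allowed in \eqref{key}:
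\begin{gather*}
A_{-m}=0,\qquad h=A_0+B_1-B_0,\qquad 2h\ge3\sum_{k\in\mathcal I}t_k\|u_k\|^2,\\
A_m-A_{m-1}=B_m-B_{m+1}+B_{1-m}-B_{-m}.
\end{gather*}
Adding the last relation over the lags $1,\ldots,m$, we get, up to such an error,
\begin{equation}\label{Am}
A_m-A_{-m}=h+(B_0-B_{m+1})+(B_0-B_{-m}).
\end{equation}

Let $\phi(x):=\frac\gamma6\|x\|^3$, so that $\tilde v_k=\nabla\phi(\tilde d_k)$. Integrating the inequality $\<\|x\|x-\|y\|y,x-y\>\ge\frac12\|x-y\|^3$ gives
\[
\<\nabla\phi(x),x-y\>\ge\phi(x)-\phi(y)+\tfrac\gamma{12}\|x-y\|^3.
\]
Take $x=\tilde d_k$, $y=\tilde d_{k+l}$ and sum over $k\in\mathbb Z$. The values of $\phi$ cancel, so $B_0-B_l\ge\frac\gamma{12}D_{|l|}(\tilde d)^3$ for all $l$. Substituting this into \eqref{Am} proves \eqref{key}.
\end{proof}

The next lemma provides the weights with which we average \eqref{key} over $m$. We use the theorem of M.~Riesz \cite{Riesz} that convolution with the kernel $(1/m)_{m\ne0}$ is bounded on $\ell^3(\mathbb Z;\mathbb C)$.

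\begin{lemma}\label{lem-hilb}
There are weights $p_1,\ldots,p_r>0$ with sum one such that every finitely supported sequence $y$ in $\E$ satisfies
\[
\Big\|\Big(\sum_{m=1}^rp_m(y_{k+m}-y_{k-m})\Big)_k\Big\|_3\le\frac C{\log r}\Big(\sum_{m=1}^rp_mD_m(y)^3\Big)^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $(\mathcal H_ly)_k:=\sum_{m=1}^l(y_{k+m}-y_{k-m})/m$. We first check that $\|\mathcal H_ly\|_3\le C\|y\|_3$. The kernel $(1-|m|/l)_+/m$ is an average of the kernels $e^{{\rm i}m\theta}/m$ against the Fej\'er kernel, so it obeys the bound of Riesz. It differs from the sharply truncated kernel by a sequence of $\ell^1$ norm two. This proves the scalar case. For vectors, apply the scalar case to $\<y_k,w\>$ with a standard Gaussian vector $w$, and take expectations of the cubes.

Write $D_m=D_m(y)$ and $\bar y_k:=(y_{k+1}+\cdots+y_{k+l})/l$. Then $\|y-\bar y\|_3\le l^{-1}\sum_{m\le l}D_m$. Also $D_1(\bar y)=D_l/l$, which gives $\|\mathcal H_l\bar y\|_3\le2D_l$. Hence
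\begin{equation}\label{Hsum}
\Big\|\sum_{l=1}^r\frac1l\mathcal H_ly\Big\|_3\le\sum_{l=1}^r\Big(\frac C{l^2}\sum_{m\le l}D_m+\frac{2D_l}l\Big)\le C\sum_{m=1}^r\frac{D_m}m.
\end{equation}
Define $b_m:=\sum_{l=m}^r1/l$, $W:=\sum_{m\le r}b_m/m$ and $p_m:=b_m/(mW)$. The left-hand side of \eqref{Hsum} is $W$ times the norm that we want to bound. Since $1/m=b_m-b_{m+1}$, we have $W\ge b_1^2/2$ and $\sum_m1/(m\sqrt{b_m})\le2\sqrt{b_1}$. By H\"older's inequality,
\[
\frac1W\sum_m\frac{D_m}m\le W^{-2/3}\big(2\sqrt{b_1}\big)^{2/3}\Big(\sum_mp_mD_m^3\Big)^{1/3}\le\frac C{b_1}\Big(\sum_mp_mD_m^3\Big)^{1/3}.
\]
The result follows from $b_1\ge\log r$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{thm-up}
Suppose Assumption~\ref{ass} holds and $f(x_0)-\inf f\le\Delta$. If $\gamma\ge K_r\mu$ and Algorithm~\ref{alg} performs $N\ge K_r$ iterations, then
\begin{equation}\label{rate}
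\min_{0\le k<N}\|g_k\|\le C\gamma^{1/3}\Big(\frac\Delta N\Big)^{2/3}+\frac{CL^2}{\gamma\log^3r}.
\end{equation}
Consequently, in both cases of Lemma~\ref{lem-ass}, if $\epsilon$ is small enough and $\gamma\ge2CL^2/(\epsilon\log^3r)$, then the algorithm stops within $\O(\sqrt\gamma\,\Delta\,\epsilon^{-3/2})$ iterations.
\end{theorem}

\begin{proof}
By \eqref{opt}, $-\<g_k,d_k\>-\frac12h_k=\frac12h_k+\sigma_ks_k^2\ge\frac\gamma4s_k^3$. With \eqref{A1} and $\gamma\ge6\mu$, each iteration decreases $f$ by at least $\frac\gamma{12}s_k^3$. Therefore
\begin{equation}\label{sbar}
\gamma\bar s^2\le\gamma^{1/3}(12\Delta/N)^{2/3}.
\end{equation}
Let $S:=\sum_{k\in\mathcal I}t_k\|u_k\|^2$, $\bar u:=N^{-2/3}\|\tilde u\|_{3/2}$ and $D^3:=\sum_mp_mD_m(\tilde d)^3$. If $\gamma/\mu$ and $N$ exceed a suitable polynomial in $r$, the last term of \eqref{key} is at most $N\Lambda\bar s^2/\log^3r$. We average \eqref{key} with the weights $p_m$. H\"older's inequality, Lemma~\ref{lem-hilb} and maximization over $D$ give
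\[
S\le\frac C{\log r}\|\tilde u\|_{3/2}D-\frac\gamma{12}D^3+\frac{N\Lambda\bar s^2}{\log^3r}\le\frac{CN\bar u^{3/2}}{(\gamma\log^3r)^{1/2}}+\frac{N\Lambda\bar s^2}{\log^3r}.
\]
On the other hand, $\sum_{k\in\mathcal I}t_k^{-3}\le N\Lambda^3$ by Minkowski's inequality. So H\"older's inequality gives $N\bar u^{3/2}\le S^{3/4}(N\Lambda^3)^{1/4}$, that is, $\bar u^2\le\Lambda S/N$. Combining the two bounds,
\[
\bar u\le\frac{C\Lambda^2}{\gamma\log^3r}+\frac{C\Lambda\bar s}{\log^{3/2}r}\le\frac{CL^2}{\gamma\log^3r}+C\gamma\bar s^2.
\]
By \eqref{rec}, $\|g_k\|\le\|u_k\|+\gamma s_{k-1}^2$. Since $|\mathcal I|\ge N/3$, we get $\min_{k\in\mathcal I}\|g_k\|\le C(\bar u+\gamma\bar s^2)$, and \eqref{sbar} gives \eqref{rate}. In the last statement, $\gamma\to\infty$ as $\epsilon\to0$, so $\gamma\ge K_r\mu$ holds by Lemma~\ref{lem-ass}.
\end{proof}

\section{Slow trajectories of RDRSOM}\label{sec-low}
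In this section, we show that the last term of \eqref{rate} is attained. The iterates will lie on a helix. They rotate quickly around a line along which $f$ decreases, and they advance slowly along it.

\subsection{Helical trajectories}
Let $q:=r+1\ge3$. We identify $\R^{r+2}$ with
\[
\E:=\{y=(y_0,\ldots,y_q)\in\R\times\mathbb C^q:\ y_{q+1-j}=\bar y_j\text{ for }1\le j\le q\},\qquad \<y,y'\>=\sum_{j=0}^qy_j\overline{y'_j},
\]
and write $\mathbf e:=(1,0,\ldots,0)$. For $1\le j\le q$, define
\[
\varphi_j:=\frac{(2j-1)\pi}q,\qquad \tau_j:=\sin\frac{\varphi_j}2,\qquad J:=\frac1q\sum_{j=1}^q\frac1{\tau_j}.
\]
Then $J\asymp\log r$. Moreover $J\ge5/3$: equality holds for $q=3$, and for $q\ge4$ the four largest terms give $J\ge16/(3\pi)$.

In the next proposition, $\xi$ is a step, $\zeta$ is a gradient, and $U$ rotates each of them to the next one. The parameter $\omega$ controls the radius of the helix.

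\begin{proposition}\label{prop}
There is an absolute constant $\eta\in(0,1/36]$ with the following property. There exist operators $U=\dd(1,z_1,\ldots,z_q)$ and $H=\dd(0,\lambda_1,\ldots,\lambda_q)$ on $\E$ and vectors $\beta,\xi,\zeta\in\E$, depending smoothly on $(\sigma,\omega)\in\Pi:=[0,\eta/J^2]\times[0,1/6]$, such that:
\begin{itemize}
\item[(i)] $1,z_1,\ldots,z_q$ are distinct points of the unit circle, and $0<\lambda_j\le2$.
\item[(ii)] $\xi=(\beta_0,\omega\beta_1,\ldots,\omega\beta_q)$ with all $\beta_j>0$, $1/3\le\xi_0\le1$ and $\|\xi\|\le J$.
\item[(iii)] $\zeta_0=-\omega^2-\sigma\xi_0$ and $\zeta_j=\lambda_j\xi_j/(z_j-1)$ for $j\ge1$, so that $U\zeta=\zeta+H\xi$. Also $\|\zeta\|\ge\sigma\|\xi\|$.
\item[(iv)] If $\omega>0$, then $\W:=\sp(\xi,U^{-1}\xi,\ldots,U^{-r}\xi)$ is a hyperplane, and
\[
\W=\sp(\zeta,U^{-1}\xi,\ldots,U^{-r}\xi),\qquad \zeta+H\xi+\sigma\xi\perp\W.
\]
\end{itemize}
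\end{proposition}

\begin{proof}
We first choose the frequencies. For an auxiliary parameter $t\in[1/32,1]$, let
\[
a_j:=t\tau_j^4+\frac{\tau_j}{8J},\qquad \delta_j:=\frac{\sigma\sin\varphi_j}{a_j},\qquad \theta_j:=\varphi_j-\frac{2\delta_j}q,\qquad z_j:=e^{{\rm i}\theta_j},
\]
\[
\rho_j:=a_j\,\frac{\delta_j}{\sin\delta_j}\,\frac{\sin\theta_j}{\sin\varphi_j},\qquad \lambda_j:=\rho_j\cos\delta_j-\sigma(1-\cos\theta_j),\qquad Q(z):=\prod_{j=1}^q(z-z_j),
\]
where a quotient $0/0$ is read as $1$. We have $\|\delta\|_\infty\le16\eta/J$ and $\|\partial_t\delta\|_\infty\le32\|\delta\|_\infty$. For small $\eta$, it follows that $0<\theta_1<\cdots<\theta_q<2\pi$. Also $\theta_{q+1-j}=2\pi-\theta_j$. Since $\rho_j\sin\delta_j=\sigma\sin\theta_j$,
\begin{equation}\label{phase1}
\lambda_j+\sigma(1-\bar z_j)=\rho_je^{{\rm i}\delta_j}.
\end{equation}
Because $\sum_j\theta_j=q\pi$, we have $Q(e^{{\rm i}\theta})=e^{{\rm i}q\theta/2}\prod_j2\sin\frac{\theta_j-\theta}2$. In particular $Q(1)>0$. Differentiating at $\theta_j$ and using $q\theta_j/2=(j-\frac12)\pi-\delta_j$, we obtain
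\begin{equation}\label{phase2}
z_jQ'(z_j)=-e^{-{\rm i}\delta_j}|Q'(z_j)|.
\end{equation}

Next we estimate the moduli. On the cube $\|\delta\|_\infty\le1/4$, we have
\[
|z_j-z_l|\ge\frac cq\min\{|j-l|,q-|j-l|\},\qquad |1-z_j|\ge c\tau_j,\qquad |\sin\theta_j|\ge\frac cq\ \text{ if }\varphi_j\ne\pi.
\]
A change of $\delta_j$ moves $\theta_j$ by $2/q$ times as much. Hence $\cos\theta_j$ and the logarithms of $|Q'(z_j)|$, $|Q(1)|$, $|1-z_j|$ and $\rho_j/a_j$ are $\O(J)$-Lipschitz functions of $\delta$ in the maximum norm. At $\delta=0$ we have $Q(z)=z^q+1$. Therefore the ratios
\begin{equation}\label{ratios}
|Q'(z_j)|/q,\qquad Q(1)/2,\qquad |1-z_j|/(2\tau_j),\qquad \rho_j/a_j
\end{equation}
are $1+\O(\eta)$, and $\cos\theta_j=\cos\varphi_j+\O(\eta)$. The $t$-derivatives of these five quantities are $\O(\eta)$. Since $\sigma\tau_j=\O(\eta a_j)$, we also get $\lambda_j=(1+\O(\eta))a_j$. This proves (i).

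Now we choose $t$. Consider
\[
E(\sigma,t):=-\sum_{j=1}^q\frac{\rho_j\cos\theta_j}{|Q'(z_j)|\,|1-z_j|^2}.
\]
As $q\ge3$, we have $\sum_j\cos\varphi_j=0$ and $\sum_j\cos^2\varphi_j=q/2$. With $\cos\varphi_j=1-2\tau_j^2$ and $\bar\tau:=q^{-1}\sum_j\tau_j\le1/\sqrt2$, this gives
\[
E(0,t)=\frac t{16}-\frac1{32}\Big(1-\frac{2\bar\tau}J\Big),\qquad 0.15\le1-\frac{2\bar\tau}J\le1.
\]
Thus $E(0,1/32)<-1/400$ and $E(0,1)\ge1/32$. Since $\sum_j(a_j+\partial_ta_j)/(4q\tau_j^2)\le1$, the estimates above show that $E$ and $\partial_tE$ differ from their values at $\sigma=0$ by $\O(\eta)$. For small $\eta$, the equation $E(\sigma,t)=\omega^2$ therefore has a unique solution $t$, which is smooth on $\Pi$. We fix this $t$ and set
\[
\beta_0:=1/Q(1),\qquad \beta_j:=\big(\rho_j|Q'(z_j)|\big)^{-1/2}\quad(j\ge1).
\]
Define $\xi$ and $\zeta$ as in (ii) and (iii). By \eqref{ratios}, $1/3\le\beta_0\le1$ and $\beta_j^2\le16J/(q\tau_j)$. Hence $\|\xi\|^2\le1+\frac49J^2\le J^2$, which proves (ii).

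Finally, let $\nu:=\zeta+\sigma U^{-1}\xi$. By \eqref{phase1}, $\nu_0=-\omega^2$ and $\nu_j=\rho_je^{{\rm i}\delta_j}\xi_j/(z_j-1)$. For $1\le l\le q$, \eqref{phase2} gives
\[
\<\nu,U^{-l}\xi\>=\omega^2\Big(-\frac1{Q(1)}+\sum_{j=1}^q\frac{z_j^{l-1}}{Q'(z_j)(1-z_j)}\Big)=0,
\]
where we used the partial fraction expansion of $z^{l-1}/Q(z)$ at $z=1$. The case $l=1$ gives $\|\zeta\|^2=\|\nu\|^2+\sigma^2\|\xi\|^2$, which completes (iii). Moreover,
\[
\<U\nu,\nu\>=\omega^2\big(\omega^2-E(\sigma,t)\big)=0.
\]
Let $\omega>0$. The vectors $\xi,\ldots,U^{-r}\xi$ are independent by the Vandermonde determinant, and they are orthogonal to $U\nu\ne0$. Hence $\W=(U\nu)^\perp$. This space contains $\nu$, which is orthogonal to $U^{-1}\xi,\ldots,U^{-r}\xi$. So these $r$ vectors span $\W$ together with $\nu$, and hence together with $\zeta$. Since $\zeta+H\xi+\sigma\xi=U\nu$, (iv) follows.
\end{proof}

\subsection{The worst-case complexity}
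To keep our functions bounded below, we use the following convex function $\psi_b$ for $b>0$. It equals $-by$ for $y\le\Delta/(2b)$. Its second derivative then rises from $0$ to $\sqrt{bM}$ and returns to $0$ with slopes $\pm M$, after which $\psi_b$ is constant. Thus $\psi_b''$ is $M$-Lipschitz, $\psi_b''\le\sqrt{bM}$, and $\inf\psi_b\ge-\Delta/2-2b^{3/2}/\sqrt M$.

Recall $T_r(\epsilon,\gamma)$ from Subsection~\ref{subsec-mem}. Let $T_r^0(\epsilon,\gamma)\le T_r(\epsilon,\gamma)$ be the same quantity for the initialization $x_{-1}=\cdots=x_{-r}=x_0$.

\begin{theorem}\label{thm-main}
There are absolute constants $c,C>0$ such that the following statements hold for all $r\ge2$, $\gamma\ge M$ and $\epsilon\le\epsilon_0(r,L,M,\Delta)$.
\begin{itemize}
\item[(i)] If $\gamma\le cL^2/(\epsilon\log^3r)$, then $T_r(\epsilon,\gamma)\asymp L\Delta\epsilon^{-2}$. The lower bound is attained by a convex function on $\R^{r+2}$.
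\item[(ii)] If $\gamma\ge CL^2/(\epsilon\log^3r)$, then $T_r(\epsilon,\gamma)\asymp T_r^0(\epsilon,\gamma)\asymp\sqrt\gamma\,\Delta\,\epsilon^{-3/2}$.
\end{itemize}
Moreover, $\inf_{\gamma\ge M}T_r(\epsilon,\gamma)\asymp L\Delta\,\epsilon^{-2}\log^{-3/2}r$.
\end{theorem}

\begin{proof}
We first prove (ii). For $f=\psi_\epsilon$ on $\R$ and $x_0=0$, every step in the linear part has length $\sqrt{2\epsilon/\gamma}$. Hence, for all $\gamma\ge M$,
\begin{equation}\label{line}
T_r^0(\epsilon,\gamma)\ge c\sqrt\gamma\,\Delta\,\epsilon^{-3/2}.
\end{equation}
Theorem~\ref{thm-up} gives the matching upper bound.

Now we prove (i). Since $\gamma\ge M$, the cubic model bounds $f(x_k+d)-f(x_k)$ from above. Testing it along $-g_k$ with the length $s=\min\{\epsilon/(2L),\sqrt{\epsilon/\gamma}\}$ shows that each iteration decreases $f$ by at least $s\epsilon/2\ge c\epsilon^2/L$. This is the argument of \cite[Theorem 2.5]{TTXY}, and it gives the upper bound.

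Multiplying $f,L,M,\Delta,\gamma,\epsilon$ by a common factor changes neither the iterates nor the statement. So for the lower bound we may assume $L=2$. Put $\omega=1/6$ and $\alpha=36\epsilon$. If $c$ is small, then $18\gamma\epsilon J\le\eta/J^2$. By Proposition~\ref{prop}(ii) and the intermediate value theorem, there is $\sigma\in(0,\eta/J^2]$ with $\sigma=\gamma\alpha\|\xi\|/2$. Let $b:=-\alpha\zeta_0\in[\epsilon,2\epsilon]$, and define
\[
f(x):=\tfrac12\<x,Hx\>+\psi_b(\<x,\mathbf e\>),\qquad
x_k:=\alpha\Big(k\xi_0,\ \frac{z_1^k\xi_1}{z_1-1},\ \ldots,\ \frac{z_q^k\xi_q}{z_q-1}\Big)\quad(k\ge-r).
\]
The function $f$ is convex and $f(x_0)=\O_r(\epsilon^2)$, so \eqref{class} holds for small $\epsilon$. For $k\le\Delta/(144\epsilon^2)$, we have $\<x_k,\mathbf e\>\le\Delta/(2b)$, and therefore
\[
x_{k+1}-x_k=\alpha U^k\xi,\qquad \nabla f(x_k)=\alpha U^k\zeta,\qquad \nabla^2f(x_k)=H.
\]
By Proposition~\ref{prop}(iv), $\V_k^r=U^k\W$, and $\alpha U^k\xi$ is a stationary point of the subproblem. The subproblem is strictly convex, so Algorithm~\ref{alg} generates these iterates. All of them satisfy $\|\nabla f(x_k)\|\ge b\ge\epsilon$.

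For the last statement, the upper bound follows from (ii). The lower bound follows from (i) when (i) applies, and from \eqref{line} otherwise.
\end{proof}

In this example, the gradient has norm at least $\epsilon$ on a half-space containing the iterates. Thus averaging the iterates would not help.

\subsection{Starting with an empty memory}\label{subsec-cold}
The proof above places the initial memory on the helix. We now show that the algorithm can also be led there from an empty memory. At $\omega=0$ the helix is a straight line, which requires no memory. We open it slowly, so that the changes fit within the Lipschitz constant of the Hessian.

We use Whitney's extension theorem \cite{Glaeser,Whitney} in the following form. Let $x_k$ be finitely many distinct points of $\R^n$. Suppose that polynomials $P_k$ of degree at most two satisfy
\begin{equation}\label{whit}
\|\nabla^i(P_k-P_l)(x_k)\|\le A\|x_k-x_l\|^{3-i}\qquad\text{for all $k,l$ and }i=0,1,2.
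\end{equation}
Then there is $F\in C^2(\R^n)$ with Taylor polynomial $P_k$ at each $x_k$, whose Hessian is $C_nA$-Lipschitz. Here $C_n$ depends only on $n$.

\begin{theorem}\label{thm-cold}
Let $r\ge2$ and $\epsilon\le\epsilon_0(r,L,M,\Delta)$. If $M\le\gamma\le cL^2/(\epsilon\log^4r)$, then $T_r^0(\epsilon,\gamma)\ge cL\Delta\epsilon^{-2}$, already on $\R^{r+2}$. Consequently,
\[
\frac{cL\Delta}{\epsilon^2\log^2r}\le\inf_{\gamma\ge M}T_r^0(\epsilon,\gamma)\le\frac{CL\Delta}{\epsilon^2\log^{3/2}r}.
\]
\end{theorem}

\begin{proof}
The second statement follows from the first, \eqref{line} and Theorem~\ref{thm-main}. For the first, we scale so that $L$ is the absolute constant $L_0$ found in Step 4. If $c$ is small, then $\sigma_0:=\sqrt{\gamma\epsilon}\le\eta/J^2$. We fix a small $\kappa>0$ depending only on $r,M,\Delta$. Terms $o(1)$ tend to zero as $\epsilon\to0$, uniformly in $\gamma$.

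\smallskip
\emph{Step 1: the iterates.} We choose parameters $\pi_k=(\sigma_k,\omega_k)\in\Pi$, and write $s_k:=2\sigma_k/\gamma$ and $\alpha_k:=s_k/\|\xi(\pi_k)\|$. Then $s_k/J\le\alpha_k\le3s_k$, and $s_0\le2\sqrt{\epsilon/M}=o(1)$. There are three stages.
\begin{itemize}
\item[(a)] Keep $\sigma_k=\sigma_0$. Start from $\omega_0=\kappa s_0$ and increase $\omega_k$ by $\kappa^2s_0$ per step until it equals $1/6$. At this point $\alpha_k\ge s_0/J=2\epsilon/(\sigma_0J)\ge72\epsilon$.
\item[(b)] Keep $\omega_k=1/6$. Set $\sigma_{k+1}=(1-\kappa^2s_k)\sigma_k$ until $\sigma_k$ reaches the largest value in $(0,\sigma_0]$ for which $\alpha_k=72\epsilon$. This value exists by continuity.
\item[(c)] Keep $\pi_k$ constant. In this stage, put $b:=-72\epsilon\,\zeta_0(\pi_k)\in[2\epsilon,4\epsilon]$.
\end{itemize}
The last increments of (a) and (b) are shortened if necessary. We have $s_k\ge24\epsilon$ throughout, and
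\begin{equation}\label{slow}
\|\pi_{k+1}-\pi_k\|+|\alpha_{k+1}/\alpha_k-1|=\O_r(\kappa^2s_k),\qquad \sum_{k\text{ in (a), (b)}}s_k^2=\O(s_0/\kappa^2)=o(1).
\end{equation}
For the sum over (b), we used $\kappa^2s_k^2=s_k-s_{k+1}$. Let $N:=\lfloor\Delta/(2000\epsilon^2)\rfloor$, $Z_0:=I$ and $x_0:=0$. For $0\le k\le N$, define
\[
Z_{k+1}:=U(\pi_k)Z_k,\qquad d_k:=\alpha_kZ_k\xi(\pi_k),\qquad x_{k+1}:=x_k+d_k,\qquad H_k:=H(\pi_k).
\]
Let $\mathcal P_k$ be the orthogonal projection onto $\sp(d_j:\max\{0,k-r\}\le j\le k)$, and set
\begin{equation}\label{gk}
g_k:=-\mathcal P_kH_kd_k-\sigma_kd_k.
\end{equation}

\emph{Step 2: the gradients.} We claim that the vectors defining $\mathcal P_k$ are independent, and that
\begin{equation}\label{track}
g_k=\alpha_kZ_k\zeta(\pi_k)+\O_r(\kappa s_k^2).
\end{equation}
Let $\Omega_k:=\dd(1,\omega_k,\ldots,\omega_k)$. For $0\le l\le\min\{k,r\}$, \eqref{slow} gives
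\[
\alpha_{k-l}^{-1}\Omega_k^{-1}Z_k^{-1}d_{k-l}=U(\pi_k)^{-l}\beta(\pi_k)+\O_r(\kappa^2s_k/\omega_k),\qquad \kappa^2s_k/\omega_k\le\kappa.
\]
The vectors $\beta,U^{-1}\beta,\ldots,U^{-r}\beta$ are uniformly independent on the compact set $\Pi$. This proves independence for small $\kappa$.

By Proposition~\ref{prop}(iv), $\alpha_kZ_k\zeta(\pi_k)$ is given by \eqref{gk} with $\mathcal P_k$ replaced by the projection $\mathcal P_k'$ onto $Z_k\W(\pi_k)$. Also $\|H_kd_k\|=\O_r(s_k\omega_k)$. For $k<r$, we have $\omega_k=\O_r(\kappa s_k)$, and \eqref{track} follows.

For $k\ge r$, let $w$ be a unit normal to $\sp(U^{-l}\beta:0\le l\le r)$ at $\pi_k$. The perturbation above changes $w$ by $\O_r(\kappa^2s_k/\omega_k)$. Applying $\Omega_k$ to the hyperplane turns its normal into a multiple of $(\omega_kw_0,w_1,\ldots,w_q)$. Since $w\perp\beta$ and $\beta_0\ge1/3$, the norm of $(w_1,\ldots,w_q)$ is bounded below in terms of $r$. Hence $\|\mathcal P_k-\mathcal P_k'\|=\O_r(\kappa^2s_k/\omega_k)$, and \eqref{track} follows again.

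From \eqref{slow}, \eqref{track} and $U\zeta=\zeta+H\xi$, we get
\begin{equation}\label{compat}
\|g_{k+1}-g_k-H_kd_k\|=\O_r(\kappa s_k^2),\qquad \|H_{k+1}-H_k\|=\O_r(\kappa s_k).
\end{equation}
In stage (a), $\|g_k\|\ge(\gamma/2-\O_r(\kappa))s_0^2>\gamma s_0^2/4=\epsilon$, because $\gamma\ge M$. In the other stages, $\|g_k\|\ge\alpha_k/36-\O_r(\kappa s_k^2)>\alpha_k/72\ge\epsilon$.

We also need $g_k$ to lie outside the span of the previous $\min\{k,r\}$ steps. If it does not, we add a positive multiple of $I$ to $H_k$. By \eqref{gk}, this subtracts the same multiple of $d_k$ from $g_k$, and $d_k$ is outside that span. These finitely many changes can be arbitrarily small, so they preserve the estimates above and below. Now $g_k$ and the previous $\min\{k,r\}$ steps span the range of $\mathcal P_k$, and $H_k\succeq0$. By \eqref{gk} and induction, Algorithm~\ref{alg} with an empty memory generates $x_0,\ldots,x_N$ on any function with gradient $g_k$ and Hessian $H_k$ at each $x_k$.

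\smallskip
\emph{Step 3: interpolation.} Let $f_0:=0$, and define recursively
\[
P_k(x):=f_k+\<g_k,x-x_k\>+\tfrac12\<x-x_k,H_k(x-x_k)\>,\qquad f_{k+1}:=P_k(x_{k+1}).
\]
For $k<l$, put $\ell:=s_k+\cdots+s_{l-1}$. Since $\<d_j,\mathbf e\>\ge s_j/(3J)$, we have $\ell\le3J\|x_l-x_k\|$. By \eqref{compat}, $\|\nabla^i(P_{j+1}-P_j)\|=\O_r(\kappa s_j\ell^{2-i})$ at $x_k$ and at $x_l$, for $k\le j<l$. Summing over $j$ gives \eqref{whit} with $A=\O_r(\kappa)$. Let $F$ be the resulting extension. Its Hessian has Lipschitz constant $M'=\O_r(\kappa)$.

We record two facts about the trajectory. First,
\begin{equation}\label{values}
f_k=-b\<x_k,\mathbf e\>+o(1),\qquad b\<x_N,\mathbf e\>\le288\epsilon^2N+o(1)\le\Delta/4.
\end{equation}
Indeed, each step changes $f_k$ and $b\<x_k,\mathbf e\>$ by $\O(s_k^2)$. By \eqref{slow}, the total change is $o(1)$ up to the $r$th step of stage (c). After that, $g_k=\alpha_kZ_k\zeta(\pi_k)$. Since ${\rm Re}\,(z_j-1)^{-1}=-1/2$, we then have $f_{k+1}-f_k=\alpha_k^2\zeta_0\xi_0=-b\<d_k,\mathbf e\>$.

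Second, for $j\ge1$, the $j$th coordinate of $d_k$ equals $(Z_{k+1}-Z_k)_{jj}\,\alpha_k\xi_j(\pi_k)/(z_j(\pi_k)-1)$. Summation by parts and \eqref{slow} show that the $j$th coordinate of $x_k$ is $\O_r(s_0)$. Hence the set $\{x_0,\ldots,x_N\}$ is within Hausdorff distance $o(1)$ of the segment $\Sigma:=[0,\<x_N,\mathbf e\>]\,\mathbf e$.

\smallskip
\emph{Step 4: the function.} For $R>0$, let $\chi:\E\to[0,1]$ be smooth, equal to one within distance $R$ of $\Sigma$, and zero beyond distance $3R$, with $\|\nabla^i\chi\|\le CR^{-i}$ for $i\le3$. A cutoff along $\mathbf e$ times a radial cutoff in $\mathbf e^\perp$ has these properties. Define
\[
f(x):=\chi(x)F(x)+(1-\chi(x))\,\psi_b(\<x,\mathbf e\>).
\]
For fixed $R$ and small $\epsilon$, \eqref{values} shows that $\psi_b(\<x,\mathbf e\>)$ is linear on the support of $\chi$. Each point of this support is within $4R$ of some $x_k$, where $\|g_k\|=o(1)$ and $0\preceq H_k\preceq3I$. Suppose $M'R\le1$. By \eqref{values}, the function $G:=F+b\<\cdot,\mathbf e\>$ then satisfies $\|\nabla^iG\|\le CR^{2-i}$ on the support, for $i\le2$.

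Since $f=\psi_b(\<\cdot,\mathbf e\>)+\chi G$, the product rule gives $\|\nabla^2f\|\le L_0$ for an absolute constant $L_0$. It also shows that $\nabla^2f$ has Lipschitz constant at most $\max\{M,C/R\}$. We take $R=C/M$. On the support of $\chi$, we have $F\ge-\Delta/4-o(1)-CM'R^3$. We finally take $\kappa$ so small that $M'R\le1$ and $CM'R^3\le\Delta/2$. Then $\inf f\ge-\Delta$ and $f(x_0)=0$, so $f$ satisfies \eqref{class}. As $f=F$ near every $x_k$, the algorithm performs at least $N$ iterations on $f$.
\end{proof}

\section{An explicit example}\label{sec-ex}
We illustrate the helix for $r=2$ in the unregularized limit $\sigma=0$, with simpler eigenvalues than those of Proposition~\ref{prop}. On $\R\times\mathbb C\times\R=\R^4$, let $f(y,z,w)=-y+\frac12|z|^2+8w^2$, and consider the steps and gradients
\[
d_k=\Big(\frac12,\ \sqrt{\frac23}\,e^{{\rm i}k\pi/3},\ \frac{(-1)^k}{4\sqrt3}\Big),\qquad
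g_k=\Big(-1,\ \sqrt{\frac23}\,e^{{\rm i}(k-2)\pi/3},\ -\frac{2(-1)^k}{\sqrt3}\Big).
\]
They satisfy $g_{k+1}-g_k=\nabla^2f\,d_k$ and $\<g_{k+1},g_k\>=1+\frac13-\frac43=0$. Moreover,
\[
\<g_k,d_{k-l}\>=-\frac12+\frac23\cos\frac{(l-2)\pi}3-\frac{(-1)^l}6=
\begin{cases}0,&l=1,2,3,\\-1,&l=0,-1,-2.\end{cases}
\]
This is the one-sided correlation used in Section~\ref{sec-up}. Each step minimizes $f$ exactly over a hyperplane, and $f$ is unbounded below. Nevertheless, every step decreases $f$ by only $1/2$.

\section{Conclusion}
We have shown that a memory of $r\ge2$ steps improves the worst-case complexity of RDRSOM by a factor of order $\log^{3/2}r$, and that this gain requires a regularization parameter of order at least $L^2/(\epsilon\log^3r)$. No fixed memory $r\ge2$ and no constant parameter improves the exponent in $\O(\epsilon^{-2})$, even when the search space misses only one dimension. For an empty initial memory, our two bounds differ by a factor $\sqrt{\log r}$, and we do not know which is sharp. The lower bounds do not cover $r=1$, where the construction degenerates, or regularization parameters that vary with the iteration.

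\end{document}
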